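\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\bv}{\mathbf v}
\newcommand{\ba}{\mathbf a}
\newcommand{\bw}{\mathbf w}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Rank Theorem without split kernels]{The analytic Rank Theorem without split kernels characterizes $\ell_1$ and $\ell_2$ among separable infinite-dimensional Banach spaces}
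\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sets defined by infinitely many analytic equations on a real Banach space $E$. The Rank Theorem straightens such a set provided that the kernel of the derivative is complemented. For $E$ separable and infinite-dimensional, we prove that this hypothesis can be dropped for all analytic maps if and only if $E$ is isomorphic to $\ell_1$ or $\ell_2$. Every other such space carries a Banach-valued polynomial of degree three, with surjective derivative at the origin, whose zero set has no $C^3$ parametrization there. The same holds for nonseparable spaces that are neither isomorphic to Hilbert spaces nor $\mathcal L_1$-spaces. The main tool is an approximate representation of finite-dimensional norms by bilinear maps between Hilbert spaces, with constants independent of the dimension.
\end{abstract}
\maketitle

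\section{Introduction}

Let $E,F$ be real Banach spaces, $f_0:E\to\mathbb R$, $G:E\to F$ and $K\subset F$. Infinite programming deals with the problem
\begin{equation}\tag{$P$}\label{P}
\operatorname{Minimize}_{x\in\cF}f_0(x),\qquad \cF=\{x\in E\mid G(x)\in K\}.
\end{equation}
Suppose that $K=\{0\}$, that $G$ is of class $C^1$ and that $DG(x_0)$ is onto at $x_0\in\cF$. By Ljusternik's theorem the tangent cone to $\cF$ at $x_0$ is $\ker DG(x_0)$. To obtain coordinates on $\cF$ itself, one uses the following result.

\begin{theorem}[Rank Theorem; \cite{Blot86}, {\cite[Theorem 3.1]{Blot}}]\label{thm:rank}
Let $G$ be of class $C^1$ near $x_0$ and put $T=DG(x_0)$. Assume that
\begin{enumerate}
\item[(A)] $\ker T$ splits, i.e., it is complemented in $E$;
\item[(B)] $F_1=T(E)$ is closed and has a closed complement $F_2$;
\item[(C)] $DG(x)(E)\cap F_2=\{0\}$ for all $x$ near $x_0$.
\end{enumerate}
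Then there are local $C^1$ diffeomorphisms $\psi$ of $E$ and $\varphi$ of $F$ such that
\begin{equation}\label{eq:normal}
\psi(0)=x_0,\qquad \varphi\circ G\circ\psi=T\quad\text{near }0 .
\end{equation}
\end{theorem}

Conditions (B) and (C) express constant rank and hold whenever $T$ is onto. Condition (A) is automatic for finitely many constraints, but not for infinitely many. Bednarczuk, Le\'sniewski and Rutkowski \cite{BLR} base their approach to the Abadie condition for \eqref{P} on the Rank Theorem. Three of the six requirements of their condition CRC+ are used to obtain (A); see \cite[Proposition 4.1]{BLR}. The normal forms in \cite{Glo,Ma} also need a splitting. An and Neeb \cite[Theorem 3.6]{AN} prove a regular value theorem without complements, but they assume that local parametrizations of $\cF$ exist.

Our aim is to find the spaces $E$ in which (A) is superfluous for analytic constraints. Among separable infinite-dimensional spaces there are exactly two, up to isomorphism: $\ell_1$ and $\ell_2$ (Theorem \ref{thm:main}). In every other one, the conclusion fails for a map $G=T-P$, where $T$ is a linear surjection and $P$ is a homogeneous polynomial of degree three.

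By the Lindenstrauss--Tzafriri theorem \cite{LT}, condition (A) holds for all $T$ only if $E$ is isomorphic to a Hilbert space. This does not settle our question, since in $\ell_1$ the conclusion holds even when (A) fails. The closest earlier result we know concerns a linear problem. Call a space \emph{uniformly finitely extensible} if operators from its finite-dimensional subspaces into the space extend to the whole space with uniform control of the norm. Castillo and Plichko \cite{CP} proved that such a space is either an $\mathcal L_\infty$-space or a near-Hilbert space of weak type $2$. Whether the second class contains a non-Hilbertian space is left open in \cite{CP,CFM}. Spaces close to Hilbert space are the main difficulty for us as well.

The new ingredient which handles them is Theorem \ref{thm:key}. It gives a cubic map in \emph{Euclidean} variables that detects any sufficiently large deviation of a norm from the Euclidean ones. Its proof uses three ideas from complexity theory: testing a proof through unentangled copies \cite{ABDFS}, multiplicativity of separable tests \cite{HM}, and zero knowledge with two provers \cite{BGKW}. No familiarity with these subjects is needed.

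Section \ref{sec:prel} collects definitions and known facts. Section \ref{sec:pos} treats $\ell_1$ and $\ell_2$. Theorem \ref{thm:key} is proved in Section \ref{sec:key} and is used in Section \ref{sec:cubic} to construct cubic maps which cannot be lifted. Section \ref{sec:main} contains the main result, and Section \ref{sec:ext} an application to the extension of polynomials.

\section{Preliminaries}\label{sec:prel}

\subsection{Polynomials and parametrizations}
A \emph{cubic} is a continuous $3$-homogeneous polynomial, normed by its supremum on the unit ball. We write $\cP(X)$ for the space of real-valued cubics on $X$. The symmetric $k$-linear map of a $k$-homogeneous polynomial $p$ has norm at most $(k^k/k!)\|p\|$. A map is \emph{analytic} if near each point it is the sum of a uniformly convergent power series.

\begin{definition}
Let $G(x_0)=0$, let $DG(x_0)$ be onto and put $N=\ker DG(x_0)$. A \emph{$C^k$ parametrization} of $G^{-1}(0)$ at $x_0$ is a $C^k$ map $\psi$ from a neighbourhood of $0$ in $N$ to $E$ such that $G\circ\psi=0$, $\psi(0)=x_0$, and $D\psi(0)$ is the inclusion of $N$.
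\end{definition}

A $C^k$ submanifold with tangent space $N$ has such a parametrization, whether or not $N$ splits. For the converse see \cite[Section 3]{AN}.

\begin{lemma}\label{lem:lift}
Let $T:E\to F$ be a bounded linear surjection, $N=\ker T$, and let $P:E\to F$ be a cubic. If the zero set of $T-P$ has a $C^3$ parametrization at $0$, then $P|_N$ \emph{lifts}, i.e., there is a cubic $\widetilde P:N\to E$ with $T\widetilde P=P|_N$.
\end{lemma}
\begin{proof}
We have $T\psi(x)=P(\psi(x))=P(x)+o(\|x\|^3)$. Take for $\widetilde P$ the third Taylor term of $\psi$.
\end{proof}

\subsection{Finite-dimensional subspaces}
A space is \emph{Hilbertian} if it is isomorphic to a Hilbert space. For $Y$ finite-dimensional, $d_Y$ is the Banach--Mazur distance from $Y$ to the Euclidean space of the same dimension.

\begin{fact}\label{fact}
Let $E$ be an infinite-dimensional Banach space.
\begin{enumerate}
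\item[(a)] If $d_Y$ is bounded over the finite-dimensional $Y\subset E$, then $E$ is Hilbertian. In any case $E$ contains a $2$-isomorphic copy of every $\ell_2^r$ (Dvoretzky). See \cite{AK}.
\item[(b)] If $E$ contains the spaces $\ell_1^k$ uniformly, then every closed finite-codimensional subspace of $E^*$ contains $2$-isomorphic copies of all $\ell_1^k$ \cite[Chapter 13]{DJT}.
\item[(c)] If it does not, there is a constant $c_E$ such that for every $r$ and every closed finite-codimensional $E_0\subset E$ there are operators $\iota:\ell_2^r\to E_0$ and $\pi:E\to\ell_2^r$ with $\pi\iota=I$, $\|\pi\|\le1$, $\|\iota\|\le c_E$ \cite{FT,Pisier}.
\item[(d)] $E$ is an $\mathcal L_1$-space if and only if $E^*$ is injective \cite{LR}. In that case $E$ contains a complemented copy of $\ell_1$ \cite{LP}.
\item[(e)] If $E$ is complemented in $\ell_1$, then $E$ is isomorphic to $\ell_1$ (Pe\l czy\'nski; see \cite{AK}).
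\end{enumerate}
\end{fact}

For subspaces $A\subset E^*$ and $V\subset E$, the annihilators are $A_\perp\subset E$ and $V^\perp\subset E^*$, and $A\perp V$ means $A\subset V^\perp$. We call $V$ \emph{$t$-norming} for $A$ if $\|a\|\le t\|a|_V\|$ for all $a\in A$. For $t>1$, every finite-dimensional $A$ has a finite-dimensional $t$-norming subspace. If $V$ is $2$-norming for $A$, then
\begin{equation}\label{eq:mazur}
\|a\|\le2\|a+b\|,\qquad \|b\|\le3\|a+b\|\qquad(a\in A,\ b\in V^\perp).
\end{equation}

\subsection{Separable operators}
Here all Hilbert spaces are complex and finite-dimensional, with norm $|\cdot|$. For a vector $a$ and an operator $M$ we write $[a]=\langle\cdot,a\rangle a$ and $\langle M\rangle_a=\langle Ma,a\rangle$.

An operator on a tensor product of two Hilbert spaces is \emph{separable} if it is a finite sum of operators $R\otimes R'$ with $R,R'\ge0$, or equivalently of operators $[a\otimes b]$. A \emph{separable state} is a separable operator of trace one. For $M\geq0$ put
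\[
h(M)=\max\{\langle M\rangle_{a\otimes b}\mid |a|=|b|=1\}.
\]
In a tensor product of such operators, we group all first factors together and all second factors together.

Let $S(a\otimes b)=b\otimes a$ denote the flip. If $v$ is uniformly distributed on the unit sphere of $\mathbb C^k$, then
\begin{equation}\label{eq:haar}
\mathbb E[v\otimes v]=\frac{I+S}{k(k+1)} .
\end{equation}
By Carath\'eodory's theorem, some finitely supported distribution on the sphere also satisfies \eqref{eq:haar}. In particular $I+S$ is separable.

\begin{lemma}[\cite{HM}]\label{lem:HM}
If $M$ is separable, then $h(M^{\otimes s})\le h(M)^s$ for all $s\in\mathbb N$.
\end{lemma}
\begin{proof}
Let $M=\sum_j[\xi_j\otimes\eta_j]$ and $M'\ge0$. Take unit vectors $a,b$ in the two spaces on whose tensor product $M\otimes M'$ acts. Let $a_j,b_j$ be their partial inner products with $\xi_j,\eta_j$. Then
\[
\langle M\otimes M'\rangle_{a\otimes b}=\sum_j\langle M'\rangle_{a_j\otimes b_j}
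\le h(M')\sum_j|a_j|^2|b_j|^2=h(M')\tr\bigl(M(\rho_a\otimes\rho_b)\bigr),
\]
where $\rho_a,\rho_b$ are partial traces of $[a],[b]$. The last trace is at most $h(M)$. The claim follows by induction.
\end{proof}

\section{Rank Theorem in $\ell_1$ and $\ell_2$}\label{sec:pos}

In this section we prove the easy half of the main result. It rests on the classical lifting property of multilinear maps on $\ell_1$; compare \cite{Ryan}.

\begin{proposition}\label{prop:pos}
Let $E$ be isomorphic to $\ell_1$ or to a Hilbert space. Let $G$ be analytic near $x_0$ and satisfy \textup{(B)} and \textup{(C)}. Then \eqref{eq:normal} holds with local analytic diffeomorphisms $\varphi,\psi$ and $D\psi(0)=I$. If $T$ is onto, then moreover $G(\psi(x))=G(x_0)+Tx$.
\end{proposition}
\begin{proof}
We may assume $x_0=0$ and $G(0)=0$. Let $\pi_1,\pi_2$ be the projections of $F=F_1\oplus F_2$. Choose $c$ such that each $y\in F_1$ has a $T$-preimage of norm at most $c\|y\|$. Write
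\[
\pi_1G(x)=Tx+\sum_{k\ge2}G_k(x,\dots,x),
\]
where $G_k$ is $k$-linear and $\|G_k\|\le R^k$ for some $R$. If $E=\ell_1$, choose a preimage of norm at most $cR^k$ of each vector $G_k(e_{i_1},\dots,e_{i_k})$. These preimages define a $k$-linear map $\widetilde G_k$ into $E$ with $T\widetilde G_k=G_k$ and $\|\widetilde G_k\|\le cR^k$. If $E$ is a Hilbert space, obtain $\widetilde G_k$ from a bounded right inverse of $T:E\to F_1$.

The map $\Phi(x)=x+\sum_{k\ge2}\widetilde G_k(x,\dots,x)$ is analytic near $0$ and has an analytic local inverse $\psi$. Since $T\Phi=\pi_1G$, we have $G\circ\psi=T+H$ with $H=\pi_2G\circ\psi$. If $T$ is onto, then $H=0$.

In general, let $z\in\ker T$. Then $D(G\circ\psi)(x)z=DH(x)z\in F_2$, and this vector vanishes by (C). Thus each symmetric Taylor coefficient $H_k$ of $H$ vanishes when one argument lies in $\ker T$. It therefore has the form $h_k(T\cdot,\dots,T\cdot)$ with $\|h_k\|\le c^k\|H_k\|$. Hence $H=g\circ T$ near $0$, where $g$ is analytic near $0\in F_1$ with values in $F_2$. Take $\varphi(y)=y-g(\pi_1y)$, whose inverse is $y\mapsto y+g(\pi_1y)$.
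\end{proof}

\begin{remark}
If $T$ is onto, then for every $K\ni G(x_0)$ the map $\psi$ locally carries $\{x\mid G(x_0)+Tx\in K\}$ onto the feasible set of \eqref{P}. This covers surjections $T:\ell_1\to\ell_2$, whose kernels never split.
\end{remark}

\section{Norms and bilinear maps on Hilbert spaces}\label{sec:key}

In this section we prove the finite-dimensional result behind the other half. For a finite-dimensional complex Hilbert space $\cK$, let $\mathcal B(\cK)$ be the space of operators $w$ on $\cK\otimes\cK$ with the bilinear norm
\[
\|w\|_{\rm b}=\max\{|w(a\otimes b)|\mid |a|=|b|=1\}.
\]
A seminorm is \emph{Hilbertian} if its square is a quadratic form.

\begin{theorem}\label{thm:key}
For every $\varepsilon>0$ there is $\kappa=\kappa(\varepsilon)$ with the following property. Let $(Y,\|\cdot\|)$ be a finite-dimensional real normed space and let $|\cdot|\ge\|\cdot\|$ be a Euclidean norm on $Y$. Then there are a space $\cK$, a real-linear map $u:Y\to\mathcal B(\cK)$ and a Hilbertian seminorm $q\le\|\cdot\|_{\rm b}$ on $\mathcal B(\cK)$ such that
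\begin{align}
\|u(y)\|_{\rm b}&\le8\max\{\|y\|,\varepsilon|y|\},\label{eq:upper}\\
\|y\|&\le6\|u(y)-w\|_{\rm b}+\kappa\,q(w)\label{eq:lower}
\end{align}
for all $y\in Y$ and $w\in\mathcal B(\cK)$.
\end{theorem}

We encode functionals $f$ of norm at most one by random unit vectors $a$. The mean of $[a\otimes a]$ is dominated by a fixed operator independent of $f$ (Lemma \ref{lem:hide}), which leads to \eqref{eq:lower}. Nevertheless a separable operator evaluated at $a\otimes a$ can check that the encoded functional is close to the dual unit ball (Lemma \ref{lem:test}), which leads to \eqref{eq:upper}.

\subsection{Admissible vectors}
Fix a finite subset $\Omega$ of the unit ball of $Y^*$ with $\|y\|\le2\max_{f\in\Omega}f(y)$ for all $y$. Since $|f(y)|\le|y|$, there are unit vectors $x_f$ in the Euclidean space $Y\oplus\mathbb R$ with $f(y)=\langle x_f,y\rangle$ for $y\in Y$.

The Clifford matrices give a linear map $c$ from $Y\oplus\mathbb R$ to the traceless Hermitian operators on some $\cD=\mathbb C^d$ such that
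\[
c(x)c(y)+c(y)c(x)=2\langle x,y\rangle I .
\]
Thus $\|c(y)\|=|y|$, the space $\cD_f=\ker(c(x_f)-I)$ has dimension $d/2$, and
\begin{equation}\label{eq:cliff}
\langle c(y)\rangle_v=f(y)\qquad(y\in Y,\ v\in\cD_f,\ |v|=1).
\end{equation}
By \eqref{eq:haar} there is a finitely supported probability $\mu_f$ on the unit sphere of $\cD_f$ with
\begin{equation}\label{eq:design}
\int[v\otimes v]\,d\mu_f\le8\,\frac Id\otimes\frac Id,\qquad\int[v]\,d\mu_f\le8\,\frac Id .
\end{equation}
The second inequality is a partial trace of the first. Let $\cV$ be the union of the supports of the $\mu_f$.

Let $m,n$ be integers, to be chosen in Lemma \ref{lem:hide}, and put $\cR=\cD^{\otimes n}$. For an array $\bv=(v_{ij})\in\cV^{m\times n}$ put
\[
r_i(\bv)=v_{i1}\otimes\dots\otimes v_{in}\in\cR,\qquad \Psi(\bv)=r_1(\bv)\otimes\dots\otimes r_m(\bv).
\]
Let $\cH=\cH_1\oplus\cH_2\oplus\cH_3$, where
\[
\cH_1=\ell_2(\cV^{m\times n}),\qquad\cH_2=\mathbb C^m\otimes\cR^{\otimes m},\qquad\cH_3=\mathbb C^n\otimes\cR .
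\]
An \emph{admissible vector of type $f$} is a unit vector of the form
\begin{equation}\label{eq:adm}
a=\tfrac1{\sqrt3}\bigl(e_{\bv},\ e_i\otimes\Psi(\bv),\ e_j\otimes r_i(\bv)\bigr),\qquad v_{ij}\in\cD_f .
\end{equation}
Let $C(y)$ be the Hermitian operator which is zero on $\cH_1\oplus\cH_2$ and equals $\sum_j[e_j]\otimes c_j(y)$ on $\cH_3$. Here $c_j(y)$ is $c(y)$ acting on the $j$-th factor of $\cR$. Then $\|C(y)\|\le|y|$, and by \eqref{eq:cliff}
\begin{equation}\label{eq:signal}
\langle C(y)\rangle_a=f(y)/3\qquad\text{for admissible $a$ of type $f$.}
\end{equation}

\begin{lemma}\label{lem:hide}
For suitable $m,n$ there is a separable state $\sigma$ on $\cH\otimes\cH$ such that, for every $f\in\Omega$, some random admissible vector $a$ of type $f$ satisfies $\mathbb E[a\otimes a]\le140\,\sigma$.
\end{lemma}
\begin{proof}
Let $\nu$ be the uniform distribution on $\cV$ and put $\phi_f=d\mu_f/d\nu$. Choose $(i,j)$ uniformly. Then choose $v_{ij}$ with law $\mu_f$ and the other entries with law $\nu$, all independently. The triple $(\bv,i,j)$ has probability
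\begin{equation}\label{eq:law}
\frac1{mn}\,\nu^{\otimes mn}(\bv)\,\phi_f(v_{ij}).
\end{equation}
Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(G1)] $\frac1n\sum_{j'=1}^n\phi_f(v_{ij'})\le2$, and
\item[(G2)] every $\bw\in\cV^n$ occurs at most $2m\,\nu^{\otimes n}(\bw)$ times as a row of $\bv$.
\end{enumerate}
The sets $\Omega$ and $\cV$ are finite, and only one entry has a law other than $\nu$. By the law of large numbers we can choose $n$, and then $m$, so that $\mathcal G$ has probability at least $1/2$ for every $f$.

Write \eqref{eq:adm} as $a=(a_1+a_2+a_3)/\sqrt3$ with unit vectors $a_k\in\cH_k$. The Cauchy--Schwarz inequality gives $[a\otimes a]\le\sum_{k,l}[a_k\otimes a_l]$. We bound each
\[
R_{kl}=\mathbb E\bigl(\mathbf 1_{\mathcal G}[a_k\otimes a_l]\bigr)
\]
by a multiple of a separable state $\sigma_{kl}$ which does not depend on $f$.

\emph{Case 1: $k,l\in\{2,3\}$.} Drop the indicator and condition on $i,j$ and all entries other than $v_{ij}$. Each of $a_k,a_l$ contains $v_{ij}$ exactly once as a tensor factor. By \eqref{eq:design}, $R_{kl}\le8\sigma_{kl}$, where $\sigma_{kl}$ is the mean of $[a_k\otimes a_l]$ after these two factors are replaced by independent uniformly chosen members of an orthonormal basis of $\cD$.

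\emph{Case 2: $(k,l)=(1,1),(1,2),(2,1)$.} The vector $a_k\otimes a_l$ and the event $\mathcal G$ depend only on $(\bv,i)$. Summing \eqref{eq:law} over $j$ and using (G1), we get $R_{kl}\le2\sigma_{kl}$, where $\sigma_{kl}$ is the mean of $[a_k\otimes a_l]$ for uniformly distributed $(\bv,i)$.

\emph{Case 3: $(k,l)=(1,3),(3,1)$.} Now $a_k\otimes a_l$ depends only on $(\bv,j,\bw)$, where $\bw$ is the $i$-th row of $\bv$. By \eqref{eq:law} and (G2), the probability that $\mathcal G$ occurs together with a given triple is at most
\[
2\cdot\nu^{\otimes mn}(\bv)\cdot\tfrac1n\,\nu^{\otimes n}(\bw)\,\phi_f(w_j).
\]
This is twice a law under which $\bv$ is independent of $(j,\bw)$, and $f$ enters only through the distribution $\mu_f$ of $w_j$. The vector $e_{\bv}\otimes e_j\otimes w_1\otimes\dots\otimes w_n$ contains $w_j$ once. Hence \eqref{eq:design} gives $R_{kl}\le16\sigma_{kl}$, where $\sigma_{kl}$ is obtained by replacing $w_j$ with a uniformly chosen basis vector.

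The constants add up to $4\cdot8+3\cdot2+2\cdot16=70$. Let $\sigma$ be the corresponding weighted mean of the $\sigma_{kl}$, and condition $a$ on $\mathcal G$.
\end{proof}

\subsection{A separable test}
We define an orthogonal projection $\Pi=\bigoplus\Pi_{kl}$ on $\cH\otimes\cH=\bigoplus\cH_k\otimes\cH_l$. Put $\Pi_{kk}=0$, $\Pi_{13}=I$ and
\[
\Pi_{12}=\sum_{\bv}[e_{\bv}]\otimes I_{\mathbb C^m}\otimes[\Psi(\bv)],\qquad
\Pi_{23}=\sum_{i=1}^m[e_i]\otimes\tfrac12(I+S_i).
\]
Here $S_i$ exchanges the $i$-th factor $\cR$ of $\cH_2$ with the factor $\cR$ of $\cH_3$. Put $\Pi_{lk}=S\Pi_{kl}S$ for $k<l$. Then $\Pi$ is separable and commutes with $S$. The operator
\[
M=\tfrac3{14}\bigl(\Pi+2(I+S)\bigr)
\]
is separable too. For a unit vector $a\in\cH$ put $\delta(a)=\frac23-\langle\Pi\rangle_{a\otimes a}$.

\begin{lemma}\label{lem:test}
For all unit vectors $a,b\in\cH$ and all $y\in Y$ we have $\delta(a)\ge0$ and
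\begin{align}
|\langle C(y)\rangle_a|&\le\|y\|+54\sqrt{\delta(a)}\,|y|,\label{eq:sound}\\
\langle M\rangle_{a\otimes b}&\le1-\tfrac3{28}\delta(a).\label{eq:M}
\end{align}
If $a$ is admissible, then $\langle M\rangle_{a\otimes a}=1$.
\end{lemma}
\begin{proof}
Write $a=\sum_k\sqrt{p_k}\,a_k$ with unit vectors $a_k\in\cH_k$. Put
\[
\alpha=|(I-\Pi_{12})(a_1\otimes a_2)|,\qquad\beta=|(I-\Pi_{23})(a_2\otimes a_3)| .
\]
Since $\sum_{k\ne l}p_kp_l=\frac23-\sum_k(p_k-\frac13)^2$, we have
\[
\delta(a)=\sum_k(p_k-\tfrac13)^2+2p_1p_2\alpha^2+2p_2p_3\beta^2\ge0 .
\]
For admissible $a$ all these terms vanish, so $\langle M\rangle_{a\otimes a}=\frac3{14}(\frac23+4)=1$.

If $\delta(a)\ge1/36$, then \eqref{eq:sound} follows from $\|C(y)\|\le|y|$. Otherwise all $p_k\ge1/6$, so $\alpha^2+\beta^2\le18\delta(a)$. We shall use twice that a unit vector at distance $t$ from a nonzero subspace is within $2t$ of its unit sphere. First,
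\[
\alpha^2=\sum_{\bv}|\langle a_1,e_{\bv}\rangle|^2\operatorname{dist}\bigl(a_2,\mathbb C^m\otimes\Psi(\bv)\bigr)^2 .
\]
Hence there are an array $\bv$ and a unit vector $\xi\in\mathbb C^m$ with $|a_2-\xi\otimes\Psi(\bv)|\le2\alpha$. Next,
\[
\frac12\sum_i|\xi_i|^2\operatorname{dist}\bigl(a_3,\mathbb C^n\otimes r_i(\bv)\bigr)^2
=|(I-\Pi_{23})(\xi\otimes\Psi(\bv)\otimes a_3)|^2\le(\beta+2\alpha)^2\le90\,\delta(a).
\]
So for some $i$ and some unit vector $\zeta\in\mathbb C^n$, the vector $a'=\zeta\otimes r_i(\bv)$ satisfies $|a_3-a'|\le2\sqrt{180\,\delta(a)}\le27\sqrt{\delta(a)}$. By \eqref{eq:cliff}, $\langle C(y)\rangle_{a'}$ is a convex combination of numbers $f(y)$ with $f\in\Omega$. Therefore
\[
|\langle C(y)\rangle_a|\le|\langle C(y)\rangle_{a_3}|\le\|y\|+2|a_3-a'|\,|y|,
\]
which proves \eqref{eq:sound}.

Finally put $\Delta=[a]-[b]$ and $t=|\langle a,b\rangle|^2$. The trace norm of $\Delta$ is $2\sqrt{1-t}$. Since $\Pi$ is a projection commuting with $S$,
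\[
2\langle\Pi\rangle_{a\otimes b}=\langle\Pi\rangle_{a\otimes a}+\langle\Pi\rangle_{b\otimes b}-\tr\bigl(\Pi(\Delta\otimes\Delta)\bigr)\le\tfrac43-\delta(a)+4(1-t).
\]
Together with $\langle I+S\rangle_{a\otimes b}=1+t$, this gives \eqref{eq:M}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:key}}
Fix an integer $s\ge(120/\varepsilon)^2$ and put $\cK=\cH^{\otimes s}$. Let $\overline C(y)$ be the arithmetic mean of the $s$ copies of $C(y)$ acting on the factors of $\cK$. Put
\[
\Theta=(M^{\otimes s})^{1/2},\qquad u(y)=\Theta\,(\overline C(y)\otimes I),\qquad q(w)=\tr(w^*w\,\sigma^{\otimes s})^{1/2}.
\]
Since $\sigma^{\otimes s}$ is a separable state on $\cK\otimes\cK$, we have $q\le\|\cdot\|_{\rm b}$.

\emph{Step 1: proof of \eqref{eq:upper}.} Fix $y\neq0$ and write $C=C(y)$. For $z\in\mathbb C$ the operator $M_z=(e^{zC}\otimes I)^*M(e^{zC}\otimes I)$ is separable. Given a unit vector $a_0\in\cH$, write $e^{zC}a_0=ta$ with $t>0$ and $|a|=1$. By Jensen's inequality,
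\[
t^{-2}=\langle e^{-2(\operatorname{Re}z)C}\rangle_a\ge\exp\bigl(-2|z|\,|\langle C\rangle_a|\bigr).
\]
Lemma \ref{lem:test} now gives
\[
h(M_z)\le\sup_{\delta\ge0}\exp\Bigl(2|z|\|y\|+108|z||y|\sqrt\delta-\tfrac3{28}\delta\Bigr)
\le\exp\bigl(2|z|\|y\|+2(120|z||y|)^2\bigr).
\]
The function $B(z)=\Theta(e^{z\overline C(y)}\otimes I)$ is entire, and $B(z)^*B(z)=M_{z/s}^{\otimes s}$. By Lemma \ref{lem:HM},
\[
\|B(z)\|_{\rm b}\le h(M_{z/s})^{s/2}\le\exp\bigl(|z|\|y\|+(\varepsilon|z||y|)^2\bigr).
\]
This is at most $e^2<8$ on the circle $|z|=1/\max\{\|y\|,\varepsilon|y|\}$. Cauchy's estimate for $B'(0)=u(y)$ gives \eqref{eq:upper}.

\emph{Step 2: proof of \eqref{eq:lower}.} Let $a$ be admissible of type $f$. Define an operator $M^a$ on $\cH$ by $\langle M^a\xi,\xi'\rangle=\langle M(\xi\otimes a),\xi'\otimes a\rangle$. By Lemma \ref{lem:test}, $0\le M^a\le I$ and $\langle M^a\rangle_a=1$. Thus $M^aa=a$, and \eqref{eq:signal} yields
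\begin{equation}\label{eq:eigen}
\langle M(C(y)a\otimes a),a\otimes a\rangle=f(y)/3 .
\end{equation}
Let $\ba\in\cK$ be the tensor product of $s$ independent copies of the random vector of Lemma \ref{lem:hide}. Then $\Theta(\ba\otimes\ba)$ is a unit vector. By \eqref{eq:eigen}, its inner product with $u(y)(\ba\otimes\ba)$ equals $f(y)/3$. Hence, for every $w\in\mathcal B(\cK)$,
\[
f(y)/3\le\|u(y)-w\|_{\rm b}+\bigl(\mathbb E|w(\ba\otimes\ba)|^2\bigr)^{1/2}.
\]
Since $\mathbb E[\ba\otimes\ba]\le140^s\sigma^{\otimes s}$, the last term is at most $140^{s/2}q(w)$. Maximizing over $f\in\Omega$, we obtain \eqref{eq:lower} with $\kappa=6\cdot140^{s/2}$. \qed

\section{Cubic maps which cannot be lifted}\label{sec:cubic}

In this section we construct pairs $(T,P)$ for which the conclusion of Lemma \ref{lem:lift} fails. We begin with a consequence of Theorem \ref{thm:key}. The idea of improving an optimal Euclidean norm, and the use of a graph in Lemma \ref{lem:type}, go back to \cite{LT}.

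\begin{proposition}\label{prop:nosplit}
For every $\lambda\ge1$ there is $D(\lambda)$ with the following property. If $Y$ is finite-dimensional and $d_Y>D(\lambda)$, then there are a Euclidean norm $|\cdot|_0$ on $Y$, an integer $r$ and a linear map $U:Y\to\cP(\ell_2^r)$ such that
\[
\|U(y)\|\le\max\{\|y\|,|y|_0\}\qquad(y\in Y),
\]
but $U$ is not a sum of linear maps $U_1,U_2$ satisfying $\|U_1(y)\|\le\lambda\|y\|$ and $\|U_2(y)\|\le\lambda|y|_0$ for all $y$.
\end{proposition}
\begin{proof}
Choose a Euclidean norm with $\|y\|\le|y|\le d_Y\|y\|$. Apply Theorem \ref{thm:key} with $\varepsilon=1/(1152\lambda)$, and put $|y|_0=\varepsilon|y|$. Regard $\cK\oplus\cK\oplus(\cK\otimes\cK)$ as a real space $\ell_2^r$. Each $w\in\mathcal B(\cK)$ defines the cubic
\[
p_w(a,b,\eta)=\operatorname{Re}\langle w(a\otimes b),\eta\rangle,\qquad\|p_w\|\le\|w\|_{\rm b}.
\]

The map $w\mapsto p_w$ has a real-linear left inverse $\Lambda$ of norm at most $6$. Indeed, for a cubic $p$, the mean of $\theta_1\theta_2\theta_3\,p(\theta_1a,\theta_2b,\theta_3\eta)$ over all signs $\theta_i$ is a real trilinear form of norm at most $3^{3/2}\|p\|$. Write it as $\operatorname{Re}\langle\beta(a,b),\eta\rangle$. Averaging $\bar z\bar z'\beta(za,z'b)$ over $|z|=|z'|=1$ gives a complex bilinear map, which defines $\Lambda p$.

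Put $U(y)=p_{u(y)}/8$. It satisfies the stated bound by \eqref{eq:upper}. Suppose that $U=U_1+U_2$ as above, and put $u_i=8\Lambda U_i$. Then $u=u_1+u_2$, and \eqref{eq:lower} with $w=u_1(y)$ gives
\[
\|y\|\le\tfrac14|y|+\kappa\,q(u_1(y))\le\sqrt2\,\Bigl(\tfrac1{16}|y|^2+\kappa^2q(u_1(y))^2\Bigr)^{1/2}.
\]
The right-hand side is a Euclidean norm, and it is at most $\sqrt2(d_Y/4+48\kappa\lambda)\|y\|$. Therefore $d_Y\le\sqrt2(d_Y/4+48\kappa\lambda)$, which implies $d_Y\le110\kappa\lambda$. Take $D(\lambda)=110\kappa\lambda$.
\end{proof}

\begin{definition}
A \emph{$\lambda$-obstruction} in $E$ consists of finite-dimensional subspaces $A\subset E^*$ and $V\subset E$ with $A\perp V$, and a linear map $W:A\to\cP(E)$ with $\|W\|\le1$, such that $a\mapsto W(a)|_V$ has no linear extension $E^*\to\cP(V)$ of norm at most $\lambda$.

The space $E$ satisfies the \emph{Cubic Obstruction Condition} (COC) if for every $\lambda\ge1$ and all finite-dimensional $A_0\subset E^*$, $V_0\subset E$ there is a $\lambda$-obstruction with $A\perp V_0$ and $A_0\perp V$.
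\end{definition}

\begin{proposition}\label{prop:glue}
If $E$ satisfies COC, then there are a closed subspace $N\subset E$ and a cubic $P:E\to E/N$ such that $P|_N$ does not lift through the quotient map $T$.
\end{proposition}
\begin{proof}
We choose $4^n$-obstructions $(A_n,V_n,W_n)$ and finite-dimensional $E_n\subset E$ such that $E_n$ is $4$-norming for $A_n$ and
\[
A_m\perp V_n\ \text{ for all }m,n,\qquad A_m\perp E_n\ \text{ for }m\ne n .
\]
At step $n$, apply COC with $A_0=\sum_{m<n}A_m$ and with a space $V_0$ which contains $\sum_{m<n}(V_m+E_m)$ and is $2$-norming for $A_0$. By \eqref{eq:mazur}, each $a\in A_n$ has norm at least $\|a\|/3$ on $(A_0)_\perp$. So $E_n$ can be chosen inside $(A_0)_\perp$.

Put $N=\bigcap_n(A_n)_\perp$; this space contains every $V_n$. The evaluation map $T_n:E_n\to A_n^*$ sends the ball of radius $4$ onto a set containing the unit ball, and $\ker T_n\subset N$. Hence $j_n(T_nx)=Tx$ defines an operator $j_n:A_n^*\to E/N$ of norm at most $4$. Define $P_n:E\to A_n^*$ by $P_n(x)(a)=W_n(a)(x)$, and let
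\[
P=\sum_n2^{-n}j_nP_n .
\]
Each $a\in A_n$ is a functional on $E/N$, and $a\circ P=2^{-n}W_n(a)$. If $\widetilde P$ lifts $P|_N$, then $x^*\mapsto2^n(x^*\circ\widetilde P)|_{V_n}$ extends $a\mapsto W_n(a)|_{V_n}$ to $E^*$. Thus $2^n\|\widetilde P\|>4^n$ for all $n$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:type}
If $E$ is not Hilbertian and does not contain the spaces $\ell_1^k$ uniformly, then $E$ satisfies COC.
\end{lemma}
\begin{proof}
Let $\lambda,A_0,V_0$ be given. The space $V_0^\perp$ is not Hilbertian, so it contains a finite-dimensional $Y$ with $d_Y>D(6c_E^3\lambda)$. Take $|\cdot|_0$, $r$ and $U$ from Proposition \ref{prop:nosplit}.

Let $V_1\supset V_0$ be finite-dimensional and $2$-norming for $Y$. By Dvoretzky's theorem there is a linear $J:Y\to V_1^\perp$ with $|y|_0\le\|Jy\|\le2|y|_0$. Put
\[
A=\{y+Jy\mid y\in Y\}\subset V_0^\perp .
\]
By \eqref{eq:mazur}, $\max\{\|y\|,|y|_0\}\le3\|y+Jy\|$. Take $\iota,\pi$ from Fact \ref{fact}(c) for $E_0=(A_0+A)_\perp$. Put $V=\iota(\ell_2^r)$ and $W(y+Jy)=\frac13U(y)\circ\pi$, so that $\|W\|\le1$.

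If $R:E^*\to\cP(V)$ were an extension of norm at most $\lambda$, then
\[
U(y)=3R(y)\circ\iota+3R(Jy)\circ\iota
\]
would be a decomposition of $U$ with constant $6c_E^3\lambda$. This contradicts the choice of $U$.
\end{proof}

The remaining spaces admit a linear obstruction. The next lemma corresponds to the $\mathcal L_\infty$ alternative in the dichotomy of \cite{CP}. We prove it in the form that we need.

\begin{lemma}\label{lem:notype}
If $E$ contains the spaces $\ell_1^k$ uniformly and is not an $\mathcal L_1$-space, then $E$ satisfies COC.
\end{lemma}
\begin{proof}
Let $\lambda,A_0,V_0$ be given. Put $E_0=(A_0)_\perp$ and embed $E^*$ isometrically in some $\ell_\infty(\Gamma)$. We claim that there are finite-dimensional $Z\subset\ell_\infty(\Gamma)$ and $V\subset E_0$ for which the restriction map $Z\cap E^*\to V^*$ has no extension to $Z$ of norm at most $64\lambda$.

Otherwise, a pointwise limit of such extensions along an ultrafilter extends the restriction map $E^*\to E_0^*$ to $\ell_\infty(\Gamma)$. This restriction map has a bounded right inverse, because $E_0$ has finite codimension. So $E_0^*$ is isomorphic to a complemented subspace of $\ell_\infty(\Gamma)$. Then $E_0^*$ and $E^*$ are injective, contrary to Fact \ref{fact}(d).

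Choose $Q:\ell_1^k\to Z$ of norm at most one such that every $z\in Z$ has a preimage of norm at most $2\|z\|$. By Fact \ref{fact}(b) there is $J:\ell_1^k\to(V_0+V)^\perp$ with $\|\xi\|\le\|J\xi\|\le2\|\xi\|$. Fix $e\in V$ and $\ell\in E^*$ with $\|e\|=\|\ell\|=\ell(e)=1$. Put
\[
A=J\bigl(Q^{-1}(Z\cap E^*)\bigr),\qquad W(J\xi)=\ell^2\cdot Q\xi .
\]
The operator $L:\cP(V)\to V^*$, $Lp=Dp(e)-2p(e)\ell$, has norm at most $16$. It satisfies $L(\ell^2b)=b$ for $b\in V^*$.

Suppose that $R:E^*\to\cP(V)$ extends $a\mapsto W(a)|_V$ and $\|R\|\le\lambda$. Then $LRJ\xi=(Q\xi)|_V$ whenever $Q\xi\in E^*$. In particular $LRJ$ vanishes on $\ker Q$. It thus induces an extension to $Z$ of norm at most $64\lambda$, a contradiction.
\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:general}
Let $E$ be a real Banach space, not necessarily separable, which is neither Hilbertian nor an $\mathcal L_1$-space. Then there are a Banach space $F$, a bounded linear surjection $T:E\to F$ and a cubic $P:E\to F$ such that $\{x\in E\mid Tx=P(x)\}$ has no $C^3$ parametrization at $0$.
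\end{theorem}
\begin{proof}
By Lemmas \ref{lem:type} and \ref{lem:notype}, $E$ satisfies COC. Apply Proposition \ref{prop:glue} and Lemma \ref{lem:lift}.
\end{proof}

\begin{theorem}\label{thm:main}
For a separable infinite-dimensional real Banach space $E$ the following are equivalent.
\begin{enumerate}
\item[(i)] $E$ is isomorphic to $\ell_1$ or to $\ell_2$.
\item[(ii)] For every Banach space $F$ and every $F$-valued map $G$ which is analytic near $x_0\in E$ and satisfies \textup{(B)} and \textup{(C)}, the normal form \eqref{eq:normal} holds with local analytic diffeomorphisms.
\item[(iii)] For every Banach space $F$ and every continuous polynomial $G:E\to F$ of degree at most three with $G(0)=0$ and $DG(0)$ onto, the set $G^{-1}(0)$ has a $C^3$ parametrization at $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (i)$\Rightarrow$(ii) is Proposition \ref{prop:pos}.

Assume (ii), let $G$ be as in (iii), and put $N=\ker DG(0)$. By \eqref{eq:normal}, $\psi$ maps a neighbourhood of $0$ in $N$ into $G^{-1}(0)$, and $D\psi(0)$ maps $N$ onto $N$. Thus $\psi\circ(D\psi(0)|_N)^{-1}$ is a parametrization, and (iii) holds.

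Assume (iii), and suppose that $E$ is not isomorphic to $\ell_2$. By Theorem \ref{thm:general}, $E$ is an $\mathcal L_1$-space. By Fact \ref{fact}(d), $E$ is isomorphic to $E\oplus\ell_1$, so (iii) holds for the latter space. Since $E$ is separable, there is a bounded surjection $Q:\ell_1\to E$. Choose $e\in E$ and $\ell\in E^*$ with $\ell(e)=1$, and define $T,P:E\oplus\ell_1\to E$ by
\[
T(x,\xi)=Q\xi,\qquad P(x,\xi)=\ell(x)^2x .
\]
As $E\oplus\{0\}\subset\ker T$, Lemma \ref{lem:lift} gives a cubic $\widetilde P:E\to\ell_1$ with $Q\widetilde P(x)=\ell(x)^2x$. Then $x\mapsto D\widetilde P(e)x-2\ell(x)\widetilde P(e)$ is a bounded linear right inverse of $Q$. Hence $E$ is isomorphic to a complemented subspace of $\ell_1$, and (i) follows from Fact \ref{fact}(e).
\end{proof}

\begin{remark}
An infinite-dimensional $\mathcal L_1$-space is not reflexive. So for reflexive $E$, separable or not, each of (ii) and (iii) holds if and only if $E$ is Hilbertian.
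\end{remark}

\begin{remark}
The sets in Theorem \ref{thm:general} satisfy the Abadie condition at $0$, by Ljusternik's theorem. What they lack is smooth coordinates. The space $F$ is a quotient of $E$, and we do not claim that it has a basis. We also do not decide whether degree two suffices in (iii), whether the $C^\infty$ version of (ii) holds in $\ell_1$, or which nonseparable $\mathcal L_1$-spaces satisfy (ii).
\end{remark}

\section{Extension of polynomials}\label{sec:ext}

In this section we record a second consequence of Proposition \ref{prop:nosplit}. Fern\'andez-Unzueta and Prieto \cite{FP} characterized Hilbertian spaces by the existence of bounded \emph{linear operators} extending polynomials from every subspace. In degree four, the mere existence of extensions is enough.

\begin{corollary}
Let $X$ be a real Banach space. If every continuous $4$-homogeneous real polynomial on every closed subspace of $X$ extends to such a polynomial on $X$, then $X$ is Hilbertian.
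\end{corollary}
\begin{proof}
Suppose that $X$ is not Hilbertian. We choose finite-dimensional subspaces $Y_1,Z_1,V_1,Y_2,Z_2,V_2,\dots$ of $X$ in this order. Each is annihilated by a finite-dimensional space of functionals which is $2$-norming for the sum of its predecessors, and these spaces of functionals increase. The coordinate projections of the resulting algebraic direct sum then have norm at most $4$.

By Fact \ref{fact}(a) we can require $d_{Y_n}>D(4^n)$. Let $|\cdot|_{0,n}$, $r_n$ and $U_n$ be given by Proposition \ref{prop:nosplit}. We can also require $Z_n=J_n(Y_n)$ and $V_n=\iota_n(\ell_2^{r_n})$, where $|y|_{0,n}\le\|J_ny\|\le2|y|_{0,n}$ and $|v|\le\|\iota_nv\|\le2|v|$. The formula
\[
p\Bigl(\sum_n(y_n+J_ny_n+\iota_nv_n)\Bigr)=\sum_n2^{-n}U_n(y_n)(v_n)
\]
defines a continuous $4$-homogeneous polynomial on the closure of the set of such finite sums. If $\widetilde p$ extends $p$ to $X$, then
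\[
U_n(y)(v)=2^nD\widetilde p(\iota_nv)\,y+2^nD\widetilde p(\iota_nv)\,J_ny .
\]
This decomposes $U_n$ with a constant of order $2^n\|\widetilde p\|$, which is impossible for large $n$.
\end{proof}

\end{document}
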